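# MINIMAX ESTIMATION OF THE MIXED PARTIAL DERIVATIVE OF A ROUGH MULTIVARIATE LOG-DENSITY FOR MIXING SEQUENCES BY THE METHOD OF WAVELETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a density on $[0,1]^d$, $d\ge3$, whose logarithm is Hölder continuous of a possibly small order $\gamma$. Suppose that the single derivative $\partial_1\cdots\partial_d\log f$ is constant, or is Hölder continuous of order $s$ with $\gamma\le s+d$. We find the exact minimax rate for estimating this derivative at a point when the smoothness is known. The sample is stationary, with summable $\rho$-mixing coefficients and polynomially decreasing $\beta$-mixing coefficients. In the constant case the exponent of $1/n$ is the smallest of $1/2$, $4\gamma/(4\gamma+d-2)$ and $9\gamma/(6\gamma+2d-3)$. The last exponent comes from a cubic obstruction, and it is strictly the smallest exactly when $\gamma<(6-d)/12$. The lower bounds hold already for independent observations.

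**Keywords and phrases:** partial derivatives, multivariate density, interaction, minimax rate, wavelet, iterative proportional fitting, mixing process.

## 1. Introduction

Wavelet estimation of a multivariate density from a time series was studied by Masry (1997), and estimation of its partial derivatives by Prakasa Rao (2000). Hosseinioun, Doosti and Niroumand (2011) considered the derivatives for $\phi$-mixing samples, with a view to detecting shape. Their Besov assumption is placed on the derivative being estimated. This is possible because that derivative is linear in $f$, so the bias does not involve the rest of $f$.

The dependence structure of a distribution, however, is read from the derivatives of $\log f$. Put
$$\theta_f=\partial\log f,\qquad \partial=\partial_1\cdots\partial_d .$$
For $d=2$ this is the local dependence function of Holland and Wang (1987). For $d=3$ it is the continuous form of the three-factor interaction of Bartlett (1935). It vanishes exactly when $f$ is a product of functions of $d-1$ variables. We ask how well $\theta_f$ can be estimated when it is smooth but these other factors are rough. For $d=2$ they can be removed by conditioning on pairs, as in Liang and Qin (2000), so we take $d\ge3$.

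Stone (1994) obtained rates for the components of a log-density under a common smoothness assumption. Wahl (2014) and Ferrere, Gamboa and Loubes (2026) treated additive regression with rough nuisance components or designs. For quadratic functionals of a $\gamma$-smooth density in dimension $p$, the parametric rate requires $\gamma\ge p/4$, and below this value the rate is $n^{-4\gamma/(4\gamma+p)}$; see Bickel and Ritov (1988) and Birgé and Massart (1995). Cubic and higher powers have the same rate (Kerkyacharian and Picard (1996), Tchetgen et al. (2008)). This exponent recurs in the semiparametric theory of Robins et al. (2008, 2009), and in a localized form in Kennedy et al. (2024).

We show that the present problem has a different answer. If $\log f$ is $\gamma$-Hölder and $\theta_f$ is constant, then under the conditions of Section 2 the minimax rate is
$$n^{-1/2}\ \vee\ n^{-4\gamma/(4\gamma+d-2)}\ \vee\ n^{-9\gamma/(6\gamma+2d-3)} .\tag{1.1}$$
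Thus the parametric rate is attainable if and only if $\gamma\ge(d-2)/4$, although the nuisance functions have $d-1$ variables. In dimensions $3$, $4$ and $5$, and only there, a third regime appears, which is slower than the quadratic one. We also find the exact pointwise rate for Hölder $\theta_f$. To our knowledge these rates are new even for independent data.

The estimator expands the iterative proportional fitting of Deming and Stephan (1940) as a polynomial in the margins. The key observation is that no margin occurs twice at the same argument in any monomial. The monomials are then estimated by multilinear statistics with truncated resolution levels, an idea of Kerkyacharian and Picard (1996) and Robins et al. (2008).

The quadratic lower bound follows the pattern of Robins et al. (2009). The cubic one hides an interaction in a triangle of pairwise factors. In dimensions 4 and 5 we must also cancel the trace that the triangle leaves on pairs of observations. Matching moments on clusters of design points was used in another problem by Shen et al. (2020).

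Let $\mathcal N_k^m$ be the $\sigma$-algebra generated by $X_k,\dots,X_m$. We use two mixing coefficients.

1. $\rho$-mixing: $\rho(t)=\sup_m\sup|\mathrm{corr}(U,U')|$, over $U\in L^2(\mathcal N_1^m)$ and $U'\in L^2(\mathcal N_{m+t}^\infty)$.

2. $\beta$-mixing: $\beta(t)=\sup_m E\sup_{B\in\mathcal N_{m+t}^\infty}|P(B\mid\mathcal N_1^m)-P(B)|$.

## 2. Discussion of the Assumptions

Let $d\ge3$ and $D=[0,1]^d$. We write $\|\cdot\|_{C^\gamma}$ for the Hölder norm on $D$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue inner product. The derivative $\theta_f$ is taken in the sense of distributions. Fix $R_0,a,\gamma,L>0$ and consider the following conditions.

$C_1$: The sequence $(X_t)$ is strictly stationary with marginal density $f$ on $D$, $\sum_t\rho(t)\le R_0$, and $\beta(t)\le R_0t^{-a}$.

$C_2$: $\|\log f\|_{C^\gamma}\le L$ and $\|\theta_f\|_{C^s}\le L$, where $s>0$ and $\gamma\le s+d$.

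$C_3$: $\|\log f\|_{C^\gamma}\le L$ and $\theta_f$ is a constant in $[-L,L]$.

Since $\rho\le2\phi^{1/2}$ and $\beta\le\phi$ (Doukhan (1994)), the condition $\sum\phi^{1/2}(t)<\infty$ of Hosseinioun et al. implies the mixing bounds in $C_1$. Nothing is assumed about joint densities. Throughout, $\mathcal F$ is the class of densities defined by $C_2$ or by $C_3$.

Under $C_2$ put $\sigma=s+d$ and
$$A=\max\Big\{2\sigma+d,\ \ \frac{2\sigma+d}2+\frac{(d-2)\sigma}{4\gamma},\ \ \frac{2\sigma+d}3+\frac{(2d-3)\sigma}{9\gamma}\Big\},\tag{2.1}$$
and let $h=n^{-1/A}$, $\varepsilon=h^\sigma$ and $\kappa=2\sigma/(2\sigma+d)$. Under $C_3$ let $h=\kappa=1$ and let $\varepsilon$ be the quantity (1.1). In both cases the rate will be
$$r_n=\varepsilon h^{-d}.$$

Define
$$V_1=n^{-1},\qquad V_k=n^{-k}\varepsilon^{-(d-1-d/k)/\gamma}\quad(k\ge2).$$
The choices above say precisely that
$$\max(V_1,V_2,V_3)=h^d\varepsilon^2 .\tag{2.2}$$
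Put $\gamma_1=\kappa(d-2)/4$ and $\gamma_2=\kappa(6-d)/12$, so that $\gamma_2\le\gamma_1$. The maximum in (2.2) is $V_1$ if $\gamma\ge\gamma_1$, is $V_2$ if $\gamma_2\le\gamma<\gamma_1$, and is $V_3$ if $\gamma<\gamma_2$. In the last case $V_3/V_2\to\infty$.

No further regime can come from $k\ge4$. Indeed $V_3\le1$ gives $\varepsilon^{-1/\gamma}\le n^{9/(2d-3)}$. For $k\ge3$ we therefore have $V_{k+1}/V_k\le n^{-1}\varepsilon^{-d/(12\gamma)}\le n^{-1/4}$. Hence
$$V_k\le h^d\varepsilon^2\qquad\text{for all }k\ge1.\tag{2.3}$$

Constants $C$ depend only on the fixed parameters, and $n$ is assumed large.

## 3. Preliminaries

Let $M_i$ denote integration in $x_i$ over $[0,1]$, and let $Q=\prod_i(I-M_i)$. Call a function *lower-order* if it is a sum of functions each of which omits a coordinate. Both $Q$ and $\partial$ annihilate such functions.

On $[0,1]$, let $P_0$ be the projection on constants. For $j\ge1$, let $P_j$ be the orthogonal projection on the functions that are polynomials of degree at most $r$ on each dyadic interval of length $2^{-j}$. We take $r>\gamma+1$, and under $C_2$ also $r>s+1$.

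The range of $P_j-P_{j-1}$ has an orthogonal wavelet basis (Alpert (1993)), with boundedly many elements supported on each dyadic interval of length $2^{1-j}$. We normalize these in $L^1$. Let $\mathcal B$ be the set of their tensor products with levels $j_i\ge1$ and
$$|j|:=\sum_i j_i\le J:=d+\lceil d\log_2(1/h)\rceil .$$
Then $|\mathcal B|\le n$, and every $w\in\mathcal B$ satisfies
$$Qw=w,\qquad\|w\|_1\le C,\qquad\|w\|_\infty\le Ch^{-d}.\tag{3.1}$$

**Lemma 3.1.** *If $f,f'\in\mathcal F$ and $v=\log(f/f')$, then*
$$\|Qv\|_\infty\le C(\log n)^d\Big(\max_{w\in\mathcal B}|\langle w,v\rangle|+\varepsilon\Big).\tag{3.2}$$
*For each $x\in D$ there is a function $w_x$ satisfying (3.1) such that, for all $f\in\mathcal F$,*
$$|h^{-d}\langle w_x,\log f\rangle-\theta_f(x)|\le Cr_n.\tag{3.3}$$

*Proof.* The function $Qv$ is the sum of the wavelet components of $v$ with all $j_i\ge1$. The supremum of a component is at most $C$ times its largest coefficient $|\langle w,v\rangle|$.

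Integrate by parts once in each variable. The primitive of a wavelet of level $j_i$ is supported in the same interval and has $L^1$ norm $O(2^{-j_i})$. If $j_i\ge2$, it is orthogonal to polynomials of degree less than $r$. Under $C_2$ this gives
$$|\langle w,v\rangle|\le C2^{-|j|-s\max_i j_i}\le C2^{-|j|(1+s/d)} .$$
Under $C_3$ the coefficient vanishes if $|j|>d$. Summing over $|j|\le J$ and $|j|>J$ gives (3.2).

For (3.3), choose for each $i$ a smooth kernel $K_i$ supported inside a subinterval of $[0,1]$ of length $h$ that contains $x_i$. It can be chosen to reproduce at $x_i$ the polynomials of degree at most $r$, with $|K_i|\le C/h$ and $|K_i'|\le C/h^2$. Take $w_x=(-h)^d\bigotimes_iK_i'$, integrate by parts and use Taylor's formula. ∎

### A polynomial in the margins

A *diagram* has finitely many variables, each with a colour in $\{1,\dots,d\}$. Among them are the *root* variables $x_1,\dots,x_d$, where $x_i$ has colour $i$. The diagram also has a finite list of *faces*. A face of type $i$ consists of one variable of each colour other than $i$.

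Given functions $y_i(x_{-i})$, the value of the diagram is the function of the root
$$\int\prod_{\text{faces }e}y_{\mathrm{type}(e)}(x_e),$$
where all non-root variables are integrated over $[0,1]$. A diagram is *simple* if its faces are distinct. Two faces of a simple diagram share at most $d-2$ variables.

**Lemma 3.2.** *For every integer $R\ge1$ there is a linear combination $H$ of simple diagrams, each with at most $R$ faces, with the following property. If $F=e^v$, $\|v\|_\infty\le\eta$ with $\eta$ small enough, and $y_i=M_iF-1$, then*
$$\|F-H(y)-Qv\|_\infty\le C_R\big(\eta\|Qv\|_\infty+\eta^{R+1}\big).$$

*Proof.* Start from $G=1$. Perform $R$ sweeps, each consisting of the updates $G\mapsto G\,M_iF/M_iG$ for $i=1,\dots,d$.

Write $G=Fe^u$. Since $\log G$ is lower-order, $Qu=-Qv$ at all times. As long as $\|u\|_\infty=O(\eta)$, one update replaces $u$ by
$$u-\log\frac{M_i(Fe^u)}{M_iF}=(I-M_i)u+O(\eta\|u\|_\infty).$$
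A sweep therefore replaces $u$ by $-Qv+O(\eta\|u\|_\infty)$. After $R$ sweeps,
$$F-G=F(1-e^u)=Qv+O\big(\eta\|Qv\|_\infty+\eta^{R+1}\big).$$

Next, $G=\prod_ia_i(x_{-i})$, where initially $a_i=1$ and an update sets
$$a_i=\frac{1+y_i}{M_i\prod_{l\ne i}a_l}.$$
Thus $G$ is an analytic function of $y$ near $0$ in the supremum norm. Let $H$ be its Taylor polynomial of degree $R$. Then $\|G-H(y)\|_\infty=O(\eta^{R+1})$.

We show by induction that the expansion of $a_i$ consists of simple diagrams whose faces avoid $x_i$. In such a diagram the only face that can consist entirely of root variables is $x_{-i}$. When diagrams are multiplied, their non-root variables are kept distinct. Hence a product of the $a_l$ over distinct indices $l$ consists of simple diagrams.

In $\prod_{l\ne i}a_l$, every face made of root variables contains $x_i$. The operator $M_i$ turns $x_i$ into a non-root variable, so no such face remains. Products of simple diagrams without root faces are again simple and without root faces. The same is therefore true of the expansion of the reciprocal of $M_i\prod_{l\ne i}a_l$. Multiplication by $1+y_i$ adds the face $x_{-i}$ at most once. This completes the induction, and $G=\prod_i a_i$ also consists of simple diagrams. ∎

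From now on $\eta=n^{-\min(\gamma,1)/(5d)}$, and $R$ is a fixed integer with $\eta^R\le n^{-1/2}\le\varepsilon$.

**Lemma 3.3.** *Let $f'\in\mathcal F$ be known, let $f\in\mathcal F$, and suppose that $v=\log(f/f')$ satisfies $\|v\|_\infty\le\eta$. Let $w$ satisfy (3.1). From $R$ independent blocks of length $\ell\le n$ of a process satisfying $C_1$, one can estimate $\langle w,\log f\rangle$ with root mean squared error at most*
$$C\big\{(n/\ell)^{R/2}\varepsilon+\eta\|Qv\|_\infty\big\}.$$

*Proof.* Put $F=f/f'$. We have $\langle w,\log f\rangle=\langle w,\log f'\rangle+\langle w,Qv\rangle$. By Lemma 3.2 it suffices to estimate $\langle w,F\rangle$, and the integral of $w$ against each simple diagram with $m\le R$ faces, with error $C(n/\ell)^{R/2}\varepsilon$.

Each block gives a signed measure
$$\hat\mu(g)=\frac1\ell\sum_t\frac{g(X_t)}{f'(X_t)}-\int g .$$
Its mean is $\langle g,F-1\rangle$, which equals $\langle g,y_i\rangle$ if $g$ omits $x_i$. By $C_1$ its variance is at most $C\|g\|_2^2/\ell$. Applying this bound to one block at a time, we get for $k$ independent blocks and any bounded kernel $g$
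$$E\Big[\Big(\bigotimes_{e=1}^k(\hat\mu_e-E\hat\mu_e)\Big)(g)\Big]^2\le(C/\ell)^k\|g\|_2^2 .\tag{3.4}$$
Since $\|w\|_2^2\le Ch^{-d}$, the bound (2.3) for $V_1$ settles $\langle w,F\rangle$ and the diagrams with $m\le1$. Let $m\ge2$.

*Decomposition.* Write $P_t$ also for its tensor power in $d-1$ variables, and put $P_{-1}=0$. The $y_i$ have bounded $C^\gamma$ norms, so
$$\|y_i-P_ty_i\|_\infty\le C\min(\eta,2^{-\gamma t}).\tag{3.5}$$
Expand the function on each face as $\sum_{t\ge0}(P_t-P_{t-1})y_i$. In each term order the faces by their levels $t_1\ge\dots\ge t_m$, breaking ties by a fixed order of the faces.

A *pattern* specifies which face is first and the levels of all the others. Summing over $t_1$ within a pattern puts on the first face the function $(I-P_\tau)y_i$, with $\tau\in\{t_2-1,t_2\}$. By (3.5), the contribution of a pattern is at most
$$C2^{-\gamma(2t_2+t_3+\dots+t_m)} .$$

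For $2\le k\le m$ put
$$u_k=t_2+\dots+t_k,\qquad b_k=t_2-\frac{u_k}{k-1}\ge0.$$
Given $u_k$ and $t_2$, there are at most $(1+kb_k)^k$ choices of $t_3,\dots,t_k$, because each lies within $(k-1)b_k$ of $t_2$. Define $T$ by $2^{-\gamma T}=\varepsilon$. We keep the patterns for which
$$u_k\le\frac{k-1}k\,T\qquad\text{for all }2\le k\le m .\tag{3.6}$$

*Bias.* We have $2t_2+t_3+\dots+t_k=ku_k/(k-1)+b_k$. Consider the patterns that violate (3.6) at $k$. Sum their contributions first over $t_{k+1},\dots,t_m$, then over $b_k$ using the count above, and then over $u_k$. The total is at most $C2^{-\gamma T}=C\varepsilon$.

*Variance.* The contribution of a kept pattern is a multilinear form, with a bounded kernel, in the $m$ functions on its faces. Estimate it by replacing these functions by the measures $\hat\mu_e$ of $m$ different blocks. The error is a sum, over the nonempty sets $S$ of faces, of expressions of the form (3.4). Their kernels $g_S$ are obtained by keeping the true $y_i$ on the faces outside $S$. Let $k=|S|$.

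The kernel of $P_t-P_{t-1}$ is bounded in absolute value by $C$ times a product of $d-1$ symmetric one-dimensional Markov densities, each at most $2^t$. The same holds for $P_t$. Each face outside $S$ contributes a factor at most $C\eta$, by (3.5). Hence $|g_S|$ is at most $C\eta^{m-k}$ times a sum of at most two functions $\pi$ of the following kind:

- the root has the measure $|w|\,dx$, and the other variables are uniform;
- for each $e\in S$, a point $z_e$ is obtained by moving the coordinates of $x_e$ independently with these Markov densities, except that for the identity part of $I-P_\tau$ they are not moved;
- $\pi$ is the density of $(z_e)_{e\in S}$.

Clearly $\|\pi\|_1\le C$. To bound $\|\pi\|_\infty$, replace $|w|$ by $Ch^{-d}$ and integrate each variable separately. The kernel of the first face of $S$ containing that variable integrates to one. We bound each of the other kernels by its supremum.

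In this way the first face of $S$ is never charged. By simplicity, the second is charged for at most $d-2$ variables. Each later face is charged for at most $d-1$. For $i\ge2$, the $i$th face of $S$ has level at most $t_i$. Since $\|\pi\|_2^2\le\|\pi\|_1\|\pi\|_\infty$, we obtain
$$\|g_S\|_2^2\le C\eta^{2(m-k)}h^{-d}2^{Z_k},$$
where $Z_1=0$ and, for $k\ge2$,
$$Z_k=(d-1)u_k-t_2=\Big(d-1-\frac1{k-1}\Big)u_k-b_k .$$
By (3.6), $Z_k\le(d-1-d/k)T$ for $k\ge2$. Thus $n^{-k}2^{Z_k}\le V_k$ for every $k$.

If $k<m$, we sum the standard deviations over the $O(\log^mn)$ kept patterns, and the factor $\eta$ absorbs their number. If $k=m$, the sum of $2^{Z_m/2}$ converges in $b_m$ and is geometric in $u_m$, because $d\ge3$. It is therefore at most $C(n^mV_m)^{1/2}$. In both cases the total is at most $C(n/\ell)^{k/2}(h^{-d}V_k)^{1/2}$, and (2.3) completes the proof. ∎

### The estimator

Select from $X_1,\dots,X_n$ one initial block and $R$ final blocks, all of length of order $n$. Select also $C\log n$ intermediate blocks of length of order $n/\log n$. Leave gaps of order at least $n/\log n$ between all blocks.

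The joint law of $k$ blocks separated by gaps $t$ is within $(k-1)\beta(t)$ of the product of their laws in total variation (Yu (1994)). At a cost $O(n^{-a/2})$ in probability, we may therefore treat the blocks as independent. Each block is used in only one stage below.

Fix a countable uniformly dense subset $\mathcal F'$ of $\mathcal F$. From the initial block form a histogram with about $n^{1/4}$ equal cubes. Its bias is $O(n^{-\min(\gamma,1)/(4d)})$, and the variances of its values sum to $O(n^{-1/2})$. Let $f_0\in\mathcal F'$ minimize the uniform distance to the histogram, up to $1/n$. Then $\|\log(f/f_0)\|_\infty\le\eta/3$ with probability $1-O(n^{-1/4})$.

Suppose that $f_j\in\mathcal F'$ satisfies
$$\|\log(f/f_j)\|_\infty\le\eta,\qquad\|Q\log(f/f_j)\|_\infty\le E_j,$$
where $E_0=2^d\eta$. For each $w\in\mathcal B$, take the median of $C\log n$ independent copies of the estimator of Lemma 3.3 with $f'=f_j$. (For this device under mixing see Lerasle and Oliveira (2011).) By the inequalities of Chebyshev and Hoeffding, with probability at least $1-1/n$ all the medians are within
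$$\tau_j=C\{(\log n)^{R/2}\varepsilon+\eta E_j\}$$
of their targets.

Let $f_{j+1}$ be the first element of $\mathcal F'$ such that $\|\log(f_{j+1}/f_0)\|_\infty\le2\eta/3$ and every $\langle w,\log f_{j+1}\rangle$ is within $2\tau_j$ of its median. If there is none, put $f_{j+1}=f_j$. On the event just described there is one, since $f$ satisfies these constraints with half the tolerances. By (3.2), the induction continues with $E_{j+1}=C(\log n)^d\tau_j$. After $R$ steps,
$$\|Q\log(f/f_R)\|_\infty\le E_R\le(\log n)^C\varepsilon\tag{3.7}$$
outside an event of probability $O(n^{-c_0})$, for some $c_0>0$.

Finally, fix $x_0\in D$ and apply Lemma 3.3 to the final blocks, with $f'=f_R$ and $w=w_{x_0}$. Let $\hat\theta_n$ be $h^{-d}$ times the result. Here $n/\ell=O(1)$ and $\eta E_R\le\varepsilon$. So (3.3) and Chebyshev's inequality give, for $t\ge1$,
$$P\big(|\hat\theta_n-\theta_f(x_0)|>tr_n\big)\le Ct^{-2}+Cn^{-c_0}.\tag{3.8}$$
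Applying (3.3) to both $f$ and $f_R$, and using (3.7), we also get
$$P\big(\|\theta_{f_R}-\theta_f\|_\infty>(\log n)^Cr_n\big)\le Cn^{-c_0}.\tag{3.9}$$

## 4. Preliminaries for the Lower Bound

Let $p(x)=\prod_ip_i(x_i)^6$. Under $C_2$ take $p_i(u)=p_0((u-x_{0i})/h)$, where $p_0$ is smooth and compactly supported, $0\le p_0\le1$, and $p_0(0)p_0'(0)\ne0$. Under $C_3$ take $p_i(u)^6=(1+u)/2$. In both cases $|\partial p(x_0)|$ is a positive constant times $h^{-d}$.

In this section $c$ is a small constant, and no other constant depends on it.

**Proposition 4.1.** *For small $c>0$ and large $n$, there are random densities $f^0,f^1\in\mathcal F$ with $\theta_{f^0}=0$ and $\theta_{f^1}=-c\varepsilon\,\partial p$, such that the mixtures $E(f^0)^{\otimes n}$ and $E(f^1)^{\otimes n}$ are within $1/2$ in total variation.*

*Proof.* The function $c\varepsilon p$ has $C^\gamma$ norm $O(c)$. Its mixed derivative has $C^s$ norm $O(c)$ under $C_2$, and is a constant of size $O(c)$ under $C_3$.

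If $\gamma\ge\gamma_1$, take $f^0=1$ and $f^1\propto e^{-c\varepsilon p}$. Then $n\chi^2(f^1,f^0)\le Cc^2n\varepsilon^2h^d=Cc^2$, which suffices.

Otherwise let $m=2$ if $\gamma_2\le\gamma<\gamma_1$, and $m=3$ if $\gamma<\gamma_2$. Put $K=\varepsilon^{-1/(m\gamma)}$. Then $Kh\ge1$, since $\gamma_1<\sigma/6$ under $C_2$. Equation (2.2) reads
$$h^d\varepsilon^2=\frac{K^{d-2}}{n^2}\quad(m=2),\qquad\qquad h^d\varepsilon^2=\frac{K^{2d-3}}{n^3}\quad(m=3).\tag{4.1}$$

**Step 1. Factorization.** Choose a smooth $\psi\ge0$ supported in $(-1,1)$ with $\sum_{v\in\mathbb Z}\psi(u-v)^6=1$. For a vector $\alpha$ of $d$ residues modulo 4, put
$$q_i(u)=p_i(u)\sum_{v\equiv\alpha_i}\psi(Ku-v).$$
Then $p=\sum_\alpha\prod_iq_i(x_i)^6$.

For fixed $\alpha$, the *cells* of coordinate $i$ are the intervals $[(v-2)/K,(v+2)/K)$ with $v\equiv\alpha_i$. A cell is *active* if $q_i$ is not identically zero on its intersection with $[0,1]$. There are $O(Kh)$ active cells, of total length $O(h)$. Let $\chi_i$ be a smooth cutoff that equals 1 on the support of $q_i$ and vanishes off the active cells and near their ends. The $l$th derivatives of $q_i$ and $\chi_i$ are $O(K^l)$.

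Choosing the coefficients successively, we can write
$$e^t=\prod_{j\le R_1}(1+c_jt^j)\cdot\big(1+O(t^{R_1+1})\big)$$
for any fixed $R_1$. Hence $e^{c\varepsilon p}$ is, up to a factor $1+O(n^{-2})$, a product of a fixed number $M$ of factors $1+W$ with
$$W=c_j(c\varepsilon)^j\prod_iq_i^{6j}.$$
We write these as
$$W=\pm\delta^2\zeta^2g_1g_2\quad(m=2),\qquad\qquad W=\delta^3\zeta^3g_1^2g_2^2g_3^2\quad(m=3).$$
Here $g_i(x_i)$ is a positive integer power of $q_i$. The function $\zeta(z)$ is a product of such powers in the remaining coordinates $z=(x_{m+1},\dots,x_d)$. The real number $\delta$ satisfies $|\delta|^m\le Cc\varepsilon$, so that $|\delta|K^\gamma\le Cc^{1/m}$.

**Step 2. Reduction to labels.** Let $N=2\cdot4^Mn$, and let $Z_1,\dots,Z_N$ be independent and uniform on $D$. Given a random function $U$ with values in $[1/2,3/2]$, attach conditionally independent labels $Y_j=\pm1$ with $P(Y_j=1)=U(Z_j)/2$. Let $\Delta(U,U')$ be the total variation distance between the laws of $(Z_j,Y_j)_{j\le N}$ generated by $U$ and by $U'$.

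For each $W$ we shall construct random functions $G^0,G^1=1+O(|\delta|)$ such that
$$\log G^0,\ \log G^1\ \text{ are lower-order, with }C^\gamma\text{ norm }O(|\delta|K^\gamma),\tag{4.2}$$
$$\lim_{c\to0}\ \limsup_{n\to\infty}\ \Delta\big(G^0,\ G^1/(1+W)\big)=0.\tag{4.3}$$

This proves the proposition, as follows. Make the $M$ constructions independent, and set
$$f^0\propto\prod G^0,\qquad f^1\propto e^{-c\varepsilon p}\prod G^1 .$$
By (4.2) these densities lie in $\mathcal F$ for small $c$ and have the required derivatives.

Give each $Z_j$ one label for each of the $M$ factors. Conditioning on the $Z_j$ shows that the total variation distance between the two resulting experiments is at most the sum of the $M$ distances in (4.3). Keep the points whose labels are all $+1$. With probability tending to one there are at least $n$ of them. Given the random functions, the first $n$ form an independent sample from $f^0$ in the first experiment. In the second they form a sample from a density $f^1(1+O(n^{-2}))$, and the error factor changes its law by $O(1/n)$.

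Every $G$ below is a product of boundedly many factors of the form $1+\delta S$. Each $S$ omits a coordinate and has $l$th derivatives $O(K^l)$, since the random signs in it change only where their coefficients vanish. This gives (4.2), so only (4.3) needs proof.

If $U=1+u$ and $u'$ is an independent copy of $u$, the $\chi^2$ divergence from the experiment with $U=1$ satisfies
$$1+\chi^2=E(1+\langle u,u'\rangle)^N\le E\exp(N\langle u,u'\rangle).\tag{4.4}$$

**Step 3. The case $m=2$.** Let $\xi(z)$ take independent uniform signs on the product cells of $z$. Put $G^0=1$ and
$$G^1=(1+\delta\zeta g_1\xi)(1\pm\delta\zeta g_2\xi).$$
Then $G^1/(1+W)=1+u$, where $u=\xi\delta\zeta(g_1\pm g_2)/(1+W)$.

The product $\langle u,u'\rangle$ is a sum of $O((Kh)^{d-2})$ independent signs with coefficients $O(\delta^2hK^{2-d})$. By (4.1), the right side of (4.4) is at most
$$\exp(Cn^2\delta^4h^dK^{2-d})\le\exp(Cc^2).$$
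This proves (4.3).

**Step 4. The triangle.** Let $m=3$. A *vertex* of colour $i\in\{1,2,3\}$ is a pair consisting of an active cell of $x_i$ and a product of active cells of $z$. For $d=3$ there is no $z$, and $\zeta=1$. A point of $D$ has at most one vertex of each colour.

Let $\xi_i(x_i,z)$ take independent uniform signs on the vertices, and put
$$G_\triangle=\prod_{1\le i<j\le3}(1+\delta\zeta g_ig_j\xi_i\xi_j).$$
The sign-free part of this product is exactly $1+W$. With $\{i,j,k\}=\{1,2,3\}$, we get
$$U_\triangle:=\frac{G_\triangle}{1+W}=1+\sum_{i<j}\xi_i\xi_j\mu_{ij},\qquad\mu_{ij}=\frac{\delta\zeta g_ig_j(1+\delta\zeta g_k^2)}{1+W}.\tag{4.5}$$

If $d=3$, take $G^0=1$ and $G^1=G_\triangle$. Given $u'$, the exponent in (4.4) is a sum of three bilinear forms in the signs. Each has $O(K^2h^2)$ coefficients of size $O(n\delta^2K^{-2})$. By (4.1), its Frobenius norm is at most $Cn\delta^2h/K\le Cc^{2/3}$.

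For independent sign vectors and a matrix $B$ with $\|B\|_F^2\le1/2$, comparison with Gaussian vectors gives
$$E\exp(\xi^{\mathsf T}B\tilde\xi)\le\det(I-BB^{\mathsf T})^{-1/2}\le\exp\|B\|_F^2 .$$
Hölder's inequality now proves (4.3) for $d=3$.

There remains the case $m=3$, $d\in\{4,5\}$. Here $V_3/V_2=K^{d/2}/n\to\infty$, so
$$nK^{2-d}\le nK^{-d/2}\to0.\tag{4.6}$$

**Step 5. Matching the pair moments.** Call two points $x,x^*$ *twins* if they share exactly two vertices. Suppose that these have colours 1 and 2, and let a star denote evaluation at $x^*$. Then
$$EU_\triangle U_\triangle^*=1+\mu_{12}\mu_{12}^* .$$
Fix an integer $R_2\ge4$ with $\varepsilon^{R_2/3}\le n^{-2}$. We construct random functions $H_{12}^0,H_{12}^1$, with mean one at every point, such that
$$EH^0_{12}H^{0*}_{12}=(1+\mu_{12}\mu_{12}^*)\,EH^1_{12}H^{1*}_{12}+O(|\delta|^{R_2})\tag{4.7}$$
whenever $x$ and $x^*$ share their vertices of colours 1 and 2. They will be products of independent *correctors*.

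Put $\omega=\zeta g_1g_2$ and $B=\delta\zeta g_3^2$. Let $\tau$ take independent signs on the vertices of colour 1. Let $\varsigma(x_1,x_2,z)$ take independent signs on the pairs of vertices of colours 1 and 2. The first correctors of $H_{12}^0$ and $H_{12}^1$ are, respectively,
$$(1+\tau\chi_1B)\Big(1+\delta\omega\varsigma\,\frac{1+\tau}{\sqrt2}\Big)\qquad\text{and}\qquad1+\tau\chi_1B.\tag{4.8}$$
Since $\chi_1=1$ wherever $\omega\ne0$, the ratio of their pair moments is
$$1+\delta^2\omega\omega^*\,\frac{(1+B)(1+B^*)}{1+BB^*}.$$
By (4.5), the quotient of $1+\mu_{12}\mu_{12}^*$ by this ratio has the form
$$1+\omega\omega^*\sum_{\nu\ge4}\delta^\nu S_\nu .\tag{4.9}$$
Each $S_\nu$ is a polynomial in $\zeta,g_1,g_2,g_3$ and their starred copies, invariant under the exchange of all starred and unstarred variables.

Write $[a,a']=aa'^*+a'a^*$. We claim that every invariant polynomial is a finite sum of products $[a,a'][b,b']$. Here $a,a'$ are polynomials in $(\zeta,g_1,g_2)$, and $b,b'$ are polynomials in $(\zeta,g_i,g_3)$ for one $i\in\{1,2\}$.

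To see this, use as variables the sums and differences of each variable and its starred copy. The invariants are spanned by the monomials of even total degree in the differences. Split such a monomial into its $g_3$ part and the rest. If both have odd degree in the differences, move one difference from the rest to the $g_3$ part. Both parts are then invariant and involve only the allowed variables. Any invariant polynomial is a sum of brackets in its own variables, so the claim follows.

Given such $a,a',b,b'$ and $\nu\ge4$, take new independent signs $\tau,\tau'$ on the vertices of colour $i$, and new signs $\varsigma$ on the pairs. With $\chi=\chi_i\prod_{l>3}\chi_l$, define
$$H^\pm=\big(1+\delta\chi(\tau b+\tau'b')\big)\big(1+\delta\omega\varsigma(a\pm\delta^{\nu-4}\tau\tau'a')\big).\tag{4.10}$$
Their pair moments are
$$\big(1+\delta^2\chi\chi^*(bb^*+b'b'^*)\big)\big(1+\delta^2\omega\omega^*(aa^*+\delta^{2\nu-8}a'a'^*)\big)\ \pm\ \delta^\nu\omega\omega^*[a,a'][b,b'] .$$
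Since $\chi\chi^*=1$ wherever $\omega\omega^*\ne0$, the ratio of these two moments is a series of the form (4.9). Its leading correction is $2\delta^\nu\omega\omega^*[a,a'][b,b']$.

Multiply $H_{12}^0$ by $H^+$ and $H_{12}^1$ by $H^-$. Finitely many such multiplications remove the lowest-order term of (4.9), and what remains has the same form. Doing this for $\nu=4,\dots,R_2$ proves (4.7). The number of correctors and their polynomials do not depend on $n$ or $c$.

Repeat the construction independently for the colour pairs $13$ and $23$, and put
$$G^0=\prod_{i<j}H_{ij}^0,\qquad G^1=G_\triangle\prod_{i<j}H_{ij}^1,\qquad U^0=G^0,\qquad U^1=\frac{G^1}{1+W}.$$

**Step 6. Clusters.** Condition on the $Z_j$, and form the incidence graph between these points and their vertices. Labels in different components are independent. In a component with $k$ points, the probability of a vector of labels is
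$$2^{-k}\sum_S\Big(\prod_{j\in S}Y_j\Big)\,E\prod_{j\in S}\big(U(Z_j)-1\big),\tag{4.11}$$
where $S$ runs over the subsets of the $k$ points. This probability is at least $4^{-k}$. We compare its values under $U^0$ and $U^1$.

(a) *The component is a tree.* Each pair sign $\varsigma$ is used by at most one point and averages out. Thus $H_{ij}^0$ and $H_{ij}^1$ have the same moments over distinct points. The corresponding moments of $U_\triangle$ equal one, by (4.5), because a forest with an edge has a vertex of degree one. The two laws coincide.

(b) *The component consists of two twins.* The correctors for the other two colour pairs have equal moments, as in (a). By (4.7), the laws differ by $O(n^{-2})$. There are at most $N$ such components.

(c) *Any component.* The first moments agree. The second moments agree up to $O(\delta^4)$. For two points sharing at most two vertices this was just shown. For two points sharing three, it follows from (4.7) and
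$$1+\sum_{i<j}\mu_{ij}\mu_{ij}^*=\prod_{i<j}(1+\mu_{ij}\mu_{ij}^*)+O(\delta^4).$$
All higher moments in (4.11) are $O(|\delta|^3)$. The squared Hellinger distance is therefore at most $C^k\delta^6$.

(d) *The component has a cycle and only two vertices*, say of colours 1 and 2. Then $g_3=0$ at all its points, and $H_{13}^0=H_{13}^1$ and $H_{23}^0=H_{23}^1$ there. In each remaining factor, the term linear in $\delta$ is a symmetric random function on the component. To see this, reverse $\xi_1$ in (4.5), reverse $\varsigma$ in (4.8), and reverse $\tau,\tau',\varsigma$ in (4.10). Third moments of independent centred terms add, so the third moments in (4.11) also agree up to $O(\delta^4)$. The bound in (c) improves to $C^k\delta^8\le C^k\delta^6h$, because $\delta^2\le C\varepsilon^{2/3}\le Ch$.

It remains to count components. The expected number of pairs sharing three vertices is $O(n^2K^{-d})$, which tends to zero by (4.6).

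Consider a component with $k\ge3$ points, a cycle, and at least $v_0\in\{2,3\}$ vertices. For each vertex, join the points that have it by a tree of links of its colour. The existence of a cycle means that there are at least $k$ links in all. Select $k-1$ links that span the points, and one more. Also mark $v_0$ distinct vertices, each by a point and a colour. By Cayley's formula there are at most $C^kk!$ possible selections on a given set of $k$ points.

The selected links of each colour form a forest, and the marks lie in different trees of these forests. Each link requires two coordinates to fall in one cell, and each mark requires a cell to be active. In addition, all $k$ points must have the same active $z$-cell. A given selection therefore occurs with probability at most
$$C^k\,K^{-k}h^{v_0}\cdot K^{-(k-1)(d-3)}h^{d-3}.$$
There are at most $N^k/k!$ sets of $k$ points. So the expected number of these components is at most
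$$C^kh^{d-3+v_0}\,\frac{n^3}{K^{2d-3}}\,\big(nK^{2-d}\big)^{k-3}.$$

Use (c) when there are at least three vertices, and (d) when there are two. Squared Hellinger distances are subadditive over independent components. By (4.6) and (4.1),
$$\Delta(U^0,U^1)^2\le C\delta^6h^dn^3K^{3-2d}+o(1)\le Cc^2+o(1).$$
This proves (4.3) in the remaining case. ∎

## 5. Main Results

Let $\mathcal P$ be the set of laws of processes that satisfy $C_1$ and have marginal density in $\mathcal F$. Estimators may depend on the constants in the conditions.

**Theorem 5.1.** *Let $d\ge3$ and $x_0\in[0,1]^d$. If $\mathcal F$ is defined by $C_2$, let $r_n=n^{-s/A}$ with $A$ given by (2.1). If $\mathcal F$ is defined by $C_3$, let*
$$r_n=n^{-\min\left\{\frac12,\ \frac{4\gamma}{4\gamma+d-2},\ \frac{9\gamma}{6\gamma+2d-3}\right\}} .$$
*Then $r_n$ is the minimax rate in probability for estimating $\theta_f(x_0)=\partial_1\cdots\partial_d\log f(x_0)$. More precisely:*

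*(i) There are estimators $\hat\theta_n$ such that*
$$\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P\big(|\hat\theta_n-\theta_f(x_0)|>tr_n\big)=0 .$$

*(ii) There is $c>0$ such that, already for independent observations,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\ \sup_{f\in\mathcal F}P_f\big(|\tilde\theta_n-\theta_f(x_0)|\ge cr_n\big)\ge\frac14 .$$

*(iii) There are function-valued estimators $\bar\theta_n$ and a constant $C$ such that, for every $P\in\mathcal P$,*
$$\sup_{x\in[0,1]^d}|\bar\theta_n(x)-\theta_f(x)|=O\big((\log n)^Cr_n\big)\qquad a.s.$$

*Proof.* Part (i) is (3.8).

In Proposition 4.1 the values of $\theta_f(x_0)$ under the two priors differ by a positive constant times $r_n$. Every test between the two mixtures has error probabilities with sum at least $1/2$. Applying this to the test that chooses the value nearer to $\tilde\theta_n$ gives (ii).

For (iii), let $\bar\theta_n$ be $\theta_{f_R}$, computed from the first $2^{\lfloor\log_2n\rfloor}$ observations. The bounds (3.9) are summable along powers of two, and the Borel–Cantelli lemma applies. ∎

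**Corollary 5.2.** *In the setting of Theorem 5.1, the rate $n^{-s/(2s+3d)}$ under $C_2$, or $n^{-1/2}$ under $C_3$, is attainable if and only if $\gamma\ge\kappa(d-2)/4$. The cubic term is strictly dominant if and only if $\gamma<\kappa(6-d)/12$. In particular, a constant three-factor interaction in a trivariate density has minimax rate $n^{-1/2}$ for $\gamma\ge1/4$, and $n^{-3\gamma/(2\gamma+1)}$ for $\gamma<1/4$.*

*Proof.* Combine Theorem 5.1 with the comparison of $V_1,V_2,V_3$ following (2.2). ∎

We have not determined the best power of the logarithm in (iii), and the estimators do not adapt to unknown $s$ and $\gamma$.

## References

[1] Alpert, B.K., *A class of bases in $L^2$ for the sparse representation of integral operators*, SIAM J. Math. Anal., 24 (1993), 246-262.

[2] Bartlett, M.S., *Contingency table interactions*, J. Roy. Statist. Soc. Suppl., 2 (1935), 248-252.

[3] Bickel, P.J. and Ritov, Y., *Estimating integrated squared density derivatives: sharp best order of convergence estimates*, Sankhyā A, 50 (1988), 381-393.

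[4] Birgé, L. and Massart, P., *Estimation of integral functionals of a density*, Ann. Statist., 23 (1995), 11-29.

[5] Deming, W.E. and Stephan, F.F., *On a least squares adjustment of a sampled frequency table when the expected marginal totals are known*, Ann. Math. Statist., 11 (1940), 427-444.

[6] Doukhan, P., *Mixing: Properties and Examples*, Springer-Verlag, 1994.

[7] Ferrere, B., Gamboa, F. and Loubes, J.-M., *Minimax additive regression under unknown dependent designs*, arXiv:2609.39212, 2026.

[8] Holland, P.W. and Wang, Y.J., *Dependence function for continuous bivariate densities*, Comm. Statist. Theory Methods, 16 (1987), 863-876.

[9] Hosseinioun, N., Doosti, H. and Niroumand, H.A., *Nonparametric estimation of a multivariate probability density for mixing sequences by the method of wavelets*, Ital. J. Pure Appl. Math., 28 (2011).

[10] Kennedy, E.H., Balakrishnan, S., Robins, J.M. and Wasserman, L., *Minimax rates for heterogeneous causal effect estimation*, Ann. Statist., 52 (2024), 793-816.

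[11] Kerkyacharian, G. and Picard, D., *Estimating nonquadratic functionals of a density using Haar wavelets*, Ann. Statist., 24 (1996), 485-507.

[12] Lerasle, M. and Oliveira, R.I., *Robust empirical mean estimators*, arXiv:1112.3914, 2011.

[13] Liang, K.-Y. and Qin, J., *Regression analysis under non-standard situations: a pairwise pseudolikelihood approach*, J. Roy. Statist. Soc. B, 62 (2000), 773-786.

[14] Masry, E., *Multivariate probability density estimation by wavelet methods: strong consistency and rates for stationary time series*, Stochastic Process. Appl., 67 (1997), 177-193.

[15] Prakasa Rao, B.L.S., *Nonparametric estimation of partial derivatives of a multivariate probability density by the method of wavelets*, in Asymptotics in Statistics and Probability (Ed. M.L. Puri), VSP, 2000, 321-330.

[16] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A., *Higher order influence functions and minimax estimation of nonlinear functionals*, IMS Collections, 2 (2008), 335-421.

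[17] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A., *Semiparametric minimax rates*, Electron. J. Statist., 3 (2009), 1305-1321.

[18] Shen, Y., Gao, C., Witten, D. and Han, F., *Optimal estimation of variance in nonparametric regression with random design*, Ann. Statist., 48 (2020), 3589-3618.

[19] Stone, C.J., *The use of polynomial splines and their tensor products in multivariate function estimation*, Ann. Statist., 22 (1994), 118-171.

[20] Tchetgen, E., Li, L., Robins, J. and van der Vaart, A., *Minimax estimation of the integral of a power of a density*, Statist. Probab. Lett., 78 (2008), 3307-3311.

[21] Wahl, M., *A theory of nonparametric regression in the presence of complex nuisance components*, arXiv:1403.1088, 2014.

[22] Yu, B., *Rates of convergence for empirical processes of stationary mixing sequences*, Ann. Probab., 22 (1994), 94-116.
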